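\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Weight monotonicity and the limits of the weighted position value for Network games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted position value of Kakoty, Borkotokey, Kumar and Bora uses the weights of the players only to split the Shapley value of each link. In a monotonic game a larger weight never hurts its holder, but it can at most double her position value. We show that this limitation cannot be removed. For component additive games and an infinite population of potential players, we determine all allocation rules that are efficient, additive, positive and anonymous, ignore superfluous links, give the position value at equal weights, and never penalize a larger weight in a monotonic game. Each of them splits the Shapley value of every link between its two ends. In a monotonic game its payoffs are therefore a limit of weighted position values, and nobody gets more than twice her position value. The constant is sharp and every axiom is needed. In a population of $n$ players the bound holds asymptotically for networks of bounded size, but it can fail by a factor exponential in $n$ for networks that involve everybody.
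\end{abstract}

\section{Introduction}
Players who create worth through a network often differ in seniority, outside options or skill in negotiation. Such differences are usually modelled by exogenous weights. This paper asks how much of the worth can be moved by weights that are meant to express bargaining power.

Myerson \cite{My} brought networks into the theory of TU games, and Jackson and Wolinsky \cite{JW} introduced Network games, where the worth depends on the network itself. The position value \cite{Me,BOT} computes the Shapley value of each link and gives half of it to each end. It is characterized by balanced link contributions in Slikker \cite{S05,S07}. For Network games, van den Nouweland and Slikker \cite{NS} characterize it by efficiency, additivity, the superfluous link property and link anonymity.

For the weighted Shapley value \cite{KS}, Owen \cite{O68} observed that a player in a monotonic game can lose when her weight rises. Haeringer \cite{H} responded with a different weight scheme, and Ghintran \cite{G} used a similar scheme for the position value of communication situations. Kamijo and Kongo \cite{KK} characterized another asymmetric position value by a modification of balanced link contributions. For Network games, Kakoty, Borkotokey, Kumar and Bora \cite{KBKB} divide the Shapley value of each link in proportion to the weights of its ends, and they extend both characterizations of the position value to this rule. Their value avoids Owen's paradox in monotonic games. Its weights have a short reach, however: they never move any worth from one link to another.

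\begin{example}
Researcher $2$ collaborates with $1$ and with $3$, and the weights are $(w_1,w_2,w_3)=(x,1,1)$. Suppose that both links are needed to produce one unit. The position value of player $1$ is $1/4$, and her weighted position value $x/(2x+2)$ stays below $1/2$ however large $x$ is. To give her more, one may divide every Harsanyi dividend in proportion to weight times degree. She then gets $x/(x+3)$, which tends to $1$. Now suppose that either link suffices to produce the unit. The same rule gives her
\[
\frac{x}{x+1}-\frac{x}{x+3},
\]
which equals $1/4$ at $x=1$ and tends to $0$. The longer reach has brought back the paradox.
\end{example}

We prove that this conflict is unavoidable. We keep the first three axioms of \cite[Theorem 2]{KBKB}. The fourth prescribes the shares $w_i/(w_i+w_j)$, and we assume no formula for the shares. We ask only for positivity, anonymity, agreement with the position value at equal weights, and the absence of Owen's paradox. Theorem~\ref{main} describes all such rules when finite networks can be drawn from an infinite population. In a monotonic game they reach no payoff vector outside the closure of the set of weighted position values (Theorem~\ref{bound}). Theorem~\ref{blc} determines how far the coefficients in the second characterization of \cite{KBKB} can be changed without producing the paradox. Theorem~\ref{finite} shows what survives in a fixed finite population, which is the setting of \cite{KBKB}. The papers above construct and axiomatize particular values, and we know of no earlier bound that covers all rules of this kind.

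The proof represents a rule by a random order of the links, following Weber \cite{W}. It uses an infinite population as Dubey, Neyman and Weber \cite{DNW} do for semivalues, and it borrows the codegree argument for quasirandom graphs \cite{CGW}. The new step is to show that weight monotonicity forces the links between players of all weights to arrive at the same pace.

Section 2 fixes the notation. Section 3 contains the characterization and the bound. Section 4 shows that the assumptions are needed, and Section 5 concludes.

\section{Preliminaries}
Players are drawn from a population that is countably infinite, except in Section~\ref{secfinite}.
\begin{itemize}
\item \textit{Networks}\\
A link $ij$ is a pair of distinct players, and a network $g$ is a finite set of links. We write $N(g)$ for the set of players who have a link in $g$, $g|_U$ for the set of links of $g$ inside a player set $U$, and $g^U$ for the complete network on $U$. Components are the maximal nonempty connected subnetworks. The signs $+$ and $-$ denote adding and removing elements of a set.

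\item \textit{Games}\\
A game on $g$ is a real function $v$ on the subnetworks of $g$ that is component additive: $v(h)$ is the sum of the worths of the components of $h$. Put $\partial_lv(S)=v(S+l)-v(S)$ for $l\in g$ and $S\subseteq g-l$. The game is \textit{monotonic} if all these numbers are nonnegative. The link $l$ is \textit{superfluous} if $\partial_lv=0$. The unanimity games $u_h(S)=\one\{h\subseteq S\}$, for nonempty connected $h\subseteq g$, form a basis of the games on $g$ \cite{NS}. We write $v=\sum_h\lambda_h(v)u_h$.

\item \textit{Allocation rules}\\
A problem $(g,v,w)$ consists of a network, a game on it, and weights $w_i>0$ for $i\in N(g)$, which need not be distinct. A rule assigns payoffs $Y_i(g,v,w)$ to every problem. Players outside $N(g)$ get zero, and their weights play no role.

\item \textit{The position value and the weighted position value}\\
For $l\in g$ and $t\in[0,1]$ let
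\[
\psi_l(t)=\sum_{S\subseteq g-l}t^{|S|}(1-t)^{|g|-1-|S|}\,\partial_lv(S)=\sum_{h\ni l}\lambda_h(v)\,t^{|h|-1}.
\]
The Shapley value of the link $l$ is $\Phi_l=\int_0^1\psi_l(t)\,dt$ \cite{O72}. The position value and the weighted position value of \cite{KBKB} are
\[
\pi_i(g,v)=\frac12\sum_{j:\,ij\in g}\Phi_{ij},\qquad
\pi^w_i(g,v)=\sum_{j:\,ij\in g}\frac{w_i}{w_i+w_j}\,\Phi_{ij}.
\]
\end{itemize}
We use the following consequence of de Finetti's theorem \cite{Ka}. An infinite exchangeable sequence of events almost surely (a.s.) has a limiting frequency, and where this frequency is zero, a.s.\ none of the events occurs.

\section{Weight monotonic allocation rules}
\begin{definition}
A \textit{sharing function} is a family of measurable functions $s(\cdot\,;x,y):[0,1]\to[0,1]$, for $x,y>0$, such that for all $y$ and all $x\le x'$,
\[
s(t;x,y)+s(t;y,x)=1\quad\text{and}\quad s(t;x,y)\le s(t;x',y)\qquad\text{for almost every }t.
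\]
It defines the rule
\begin{equation}\label{form}
Y_i(g,v,w)=\sum_{j:\,ij\in g}\int_0^1s(t;w_i,w_j)\,\psi_{ij}(t)\,dt .
\end{equation}
\end{definition}
The weighted position value is the case $s(t;x,y)=x/(x+y)$.

\subsection{Characterization}
\begin{axiom}\textbf{Efficiency:} $\sum_iY_i(g,v,w)=v(g)$.\end{axiom}
\begin{axiom}\textbf{Additivity:} $Y(g,v+v',w)=Y(g,v,w)+Y(g,v',w)$.\end{axiom}
\begin{axiom}\textbf{Superfluous Link Property:} Deleting a superfluous link changes no payoff.\end{axiom}
\begin{axiom}\textbf{Positivity:} If $v$ is monotonic, all payoffs are nonnegative.\end{axiom}
\begin{axiom}\textbf{Anonymity:} If the players of a problem are renamed, each keeping her weight, then each keeps her payoff.\end{axiom}
\begin{axiom}\textbf{Equal Weights:} If $w$ is constant on $N(g)$, then $Y(g,v,w)=\pi(g,v)$.\end{axiom}
\begin{axiom}\textbf{Weight Monotonicity:} If $v$ is monotonic, $Y_i(g,v,w)$ is nondecreasing in $w_i$.\end{axiom}
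The last axiom says nothing about the effect of $w_i$ on the other players.

\begin{lemma}\label{suff}
The rule defined by a sharing function satisfies Axioms 1--7.
\end{lemma}
\begin{proof}
The two ends of $l$ receive $\Phi_l$ in total from $l$, which gives Efficiency. The functions $\psi_l$ are linear in $v$, and nonnegative if $v$ is monotonic. This gives Additivity, Positivity and Weight Monotonicity. If $l$ is superfluous, then $\lambda_h(v)=0$ for all $h\ni l$. So $\psi_l=0$, and deleting $l$ changes no other $\psi_{l'}$. Anonymity is clear, and Equal Weights follows from $s(t;x,x)=1/2$ a.e.
\end{proof}

For the converse, let $Y$ satisfy Axioms 1--7. For connected $h\subseteq g$, the function $c\mapsto Y_i(g,cu_h,w)$ is additive and is nonnegative for $c\ge0$, so it is linear. The Superfluous Link Property now gives
\begin{equation}\label{lin}
Y_i(g,v,w)=\sum_{h}\lambda_h(v)\,q_i(h,w),\qquad\text{where } q_i(h,w)=Y_i(h,u_h,w)\in[0,1].
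\end{equation}

Fix a finite set $A$ of weights. For each $a\in A$ take an infinite, enumerated \textit{class} $V_a$ of players of weight $a$. Let $V$ be the union of these disjoint classes, and keep one further player $0$ outside $V$. A \textit{relabelling} is a permutation of $V$ that preserves weights and moves finitely many players. In the following lemmas we also use infinite networks on $V$, with the product topology. Let $C_l(H)$ be the component of $H+l$ that contains $l$.

\begin{lemma}\label{order}
There are a random linear order $\prec$ of the links on $V$ and random \textit{owners} $o(l)\in l$, with a joint law invariant under relabellings, such that the following hold for $S_l=\{l':l'\prec l\}$.
\begin{enumerate}[(a)]
\item For every finite connected $h$, we have $q_i(h,w)=\sum_{l\in h}\Pb\big(o(l)=i,\ h-l\subseteq S_l\big)$.
\item Let $i,i',j$ be distinct with $w_i\le w_{i'}$. Let $\sigma$ transpose $i$ and $i'$, and let $\{i,j\}\subseteq U\subseteq V-i'$. Then for every Borel set $\mathcal F$ of networks,
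\[
\Pb\big(o(ij)=i,\ C_{ij}(S_{ij}|_U)\in\mathcal F\big)\le
\Pb\big(o(i'j)=i',\ C_{ij}((\sigma S_{i'j})|_U)\in\mathcal F\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W$ consist of the first $M\ge2$ players of each class. Let $L^a(v)$ be the payoff of player $0$ in the network $g^{W+0}$ when she has weight $a$. Let $L$ be either $L^{\min A}$ or $L^{a'}-L^a$ for consecutive $a<a'$ in $A$. Then $L$ is linear and is nonnegative on monotonic games. By Farkas' lemma it is a nonnegative combination of the functionals $v\mapsto\partial_lv(S)$. Only links at $0$ occur, because $L(u_{\{l\}})=0$ when $0\notin l$. By Anonymity we may average the coefficients over the relabellings of $W$. Summing these representations, we get finite measures $\mu^a_j$ on networks, nondecreasing in $a$ and equivariant under relabellings, with
\[
L^a(v)=\sum_{j\in W}\int\partial_{0j}v\,d\mu^a_j .
\]
For distinct $i,j\in W$, let $\mu_{ij}$ be the image of $\mu_j^{w_i}$ under deleting player $i$ and then renaming $0$ as $i$. By \eqref{lin} and Anonymity,
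\begin{equation}\label{rep}
Y_i(g^W,v,w)=\sum_{j\in W-i}\int\partial_{ij}v\,d\mu_{ij}
\end{equation}
for unanimity games, and hence for all games.

For connected $C\subseteq g^W$ put $\kappa_{ij}(C)=\mu_{ij}\{S:C_{ij}(S)=C\}$, and let $\kappa(C)$ be the sum of these numbers over ordered pairs $(i,j)$. Apply \eqref{rep} and Efficiency to the game $h\mapsto\one\{C\text{ is a component of }h\}$. This gives
\begin{equation}\label{flow}
\kappa(C)=\one\{C=g^W\}+\sum_{(D,i,j):\ C\text{ is a component of }D-ij}\kappa_{ij}(D).
\end{equation}
Now dismantle $g^W$ as follows. At each step choose a current component $C$ uniformly, choose $(i,j)$ with probability $\kappa_{ij}(C)/\kappa(C)$, delete $ij$, and set $o(ij)=i$. By \eqref{flow} and downward induction on $|C|$, the probability that $C$ ever appears as a component is $\kappa(C)$. In particular we never divide by zero. If $\prec$ is the reverse of the order of deletion, then
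\[
\Pb\big(o(ij)=i,\ C_{ij}(S_{ij})=C\big)=\kappa_{ij}(C).
\]
The component $C_{ij}(S)$ determines $C_{ij}(S|_U)$. It also determines whether $h-ij\subseteq S$, for connected $h\ni ij$. So, within $W$, statement (a) follows from \eqref{rep}. The two sides of (b) are the measures of one and the same set under $\mu_j^{w_i}$ and $\mu_j^{w_{i'}}$, so (b) holds within $W$ too.

Let $M\to\infty$ along a subsequence on which the law of $(\prec,o)$ converges on every finite set of links. Kolmogorov's extension theorem gives an invariant limit that satisfies (a), and (b) for finite $U$. If finite sets $U_n$ increase to $U$, then $C_{ij}(H|_{U_n})$ increases to $C_{ij}(H|_U)$ for every $H$. An inequality between measures is preserved under weak limits, so (b) holds for all $U$.
\end{proof}

For a network $H$ and a finite set $K$ of players, let $p^b_K(H)$ be the upper density in $V_b$ of the players who are linked in $H$ to every member of $K$. Thus $p^b_\emptyset=1$. We write $p^b_k$ and $p^b_{kk'}$ for $K=\{k\}$ and $K=\{k,k'\}$. Put
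\[
t^b(H)=\limsup_{k\to\infty,\ k\in V_b}p^b_k(H),
\]
and abbreviate $p^b_K(l)=p^b_K(S_l)$ and $t^b(l)=t^b(S_l)$. These functions of $l$ take values in $[0,1]$ and are nondecreasing along $\prec$. By de Finetti's theorem, all the $p^b_K(l)$ are a.s.\ true densities. One may think of $t^b$ as the clock of the class $V_b$. By \textit{probes} in $V_b$ we mean a fixed infinite sequence of disjoint links inside $V_b$.

\begin{lemma}\label{oneclass}
If $e_1,e_2,\dots$ are probes in $V_b$, then the $t^b(e_n)$ are independent and uniform on $[0,1]$. Moreover, a.s.\ $p^b_K(l)=t^b(l)^{|K|}$ for every link $l$ on $V$ and every finite $K\subset V_b$.
\end{lemma}
\begin{proof}
Let $e=ij$ lie inside $V_b$. Let $h$ be empty, or finite and connected with $j\in N(h)\subset V_b-i$. Player $i$ has a single link in $h+e$, so Lemma~\ref{order}(a) and Equal Weights give
\[
\Pb\big(o(e)=i,\ h\subseteq S_e\big)=\frac1{2(|h|+1)}=\frac12\int_0^1t^{|h|}\,dt .
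\]
By M\"obius inversion on each finite player set, these numbers determine the law of the component of $j$ in $S_e|_{V_b-i}$, given $o(e)=i$. This law is therefore the same as in the random network obtained by drawing $T$ uniformly from $[0,1]$ and then including each link independently with probability $T$. There the component of $j$ a.s.\ contains all players. So, given $o(e)=i$, the whole of $S_e|_{V_b-i}$ has the law of this random network. The same holds with $i$ and $j$ exchanged.

The law of large numbers now gives $p^b_K(e)=t^b(e)^{|K|}$ for $K\subset V_b\setminus e$. It also shows that $t^b(e_n)$ is the frequency of the probes that precede $e_n$. The order of the probes is exchangeable, so it has the law of the order of independent uniform variables, and these frequencies recover the variables. This proves the first claim.

In particular the $t^b(e_n)$ are a.s.\ dense in $[0,1]$. Also, $t^b(e_n)<t^b(l)$ implies $e_n\prec l$, and $t^b(e_n)>t^b(l)$ implies $e_n\succ l$. Hence, for $r\ge1$ and any $[0,1]$-valued function $f$ that is nondecreasing along $\prec$,
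\begin{equation}\label{squeeze}
f(e_n)=t^b(e_n)^r\ \text{ for all }n\quad\Longrightarrow\quad f(l)=t^b(l)^r\ \text{ for all }l.
\end{equation}
Apply this to $f=p^b_K$, with probes that avoid $K$.
\end{proof}

Say that $(a,b)$ is \textit{flat at level $t$} in $H$ if there is a cofinite set $I\subseteq V_a$ such that $p^b_k(H)=t$ and $p^b_{kk'}(H)=t^2$ for all distinct $k,k'\in I$. By Lemma~\ref{oneclass}, $(b,b)$ is flat at level $t^b(l)$ in every $S_l$.

For bounded functions $f,f'$ on $V_b$, let $\langle f,f'\rangle$ be the limit, along a fixed free ultrafilter, of the averages of $ff'$ over the first $M$ players. If $(a,b)$ is flat at level $t$ in $H$, the functions $z_k(m)=\one\{km\in H\}-t$, for $k\in I$, are orthogonal and have norm at most one. Bessel's inequality then gives
\begin{equation}\label{bessel}
\langle z_k,f\rangle\to0\quad\text{as }k\to\infty\text{ in }V_a,\qquad\text{for every bounded }f.
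\end{equation}
The next lemma shows that flatness in $S_l$ has no exceptional players, not even the ends of $l$.

\begin{lemma}\label{flat}
Almost surely, whenever $(a,b)$ is flat at level $t$ in some $S_l$:
\begin{enumerate}[(a)]
\item $p^b_{K+k}(l)=t\,p^b_K(l)$ for every finite $K\subset V$ and every $k\in V_a\setminus K$;
\item $(b,a)$ is flat at level $t$ in $S_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply \eqref{bessel} to the indicator of the common neighbours of $K$. It gives $p^b_{K+k}(l)\to t\,p^b_K(l)$ as $k\to\infty$. To remove the limit, fix a rational $r$ and put
\[
R_k=\{l':p^b_{K+k}(l')>r\},\qquad k\in V_a\setminus K.
\]
These are final segments of $\prec$, so inclusion ranks them. The law of this ranking is invariant under finite permutations of $V_a\setminus K$. Among any $M$ of the sets, at most $d$ are contained in fewer than $d$ of the others. So a given one has this property with probability at most $d/M$. Letting $M\to\infty$, we see that a.s.\ every $R_k$ is contained in $R_{k'}$ for infinitely many $k'$. In the same way it contains $R_{k'}$ for infinitely many $k'$. Thus each of the inequalities $p^b_{K+k}(l)>r$ and $p^b_{K+k}(l)\le r$, if true for one $k$, is true for infinitely many. This holds for all rational $r$, so every term of the convergent sequence equals its limit.

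(b) Assume $a\ne b$ and fix $l$. Let $E$ be the event that $(a,b)$ is flat in $S_l$, and on $E$ let $t$ be the level. Relabellings that fix the ends of $l$ change neither $E$ nor $t$. Put $z_{km}=\one\{km\in S_l\}-t$. For distinct $k,k'\in V_a\setminus l$ and distinct $m,m'\in V_b\setminus l$, the numbers
\[
\E[\one_Ez_{km}z_{k'm}]\qquad\text{and}\qquad\E[\one_Ez_{km}z_{k'm}z_{km'}z_{k'm'}]
\]
do not depend on the choice of players. Averaging over $m,m'$ and using (a) shows that both are zero. Averaging over $k,k'$ instead gives
\[
\E\big[\one_E\,(p^a_m(l)-t)^2\big]=0,\qquad
\E\big[\one_E\,\big(p^a_{mm'}(l)-tp^a_m(l)-tp^a_{m'}(l)+t^2\big)^2\big]=0 .
\]
So $p^a_m(l)=t$ and $p^a_{mm'}(l)=t^2$ a.s.\ on $E$.
\end{proof}

We now use Weight Monotonicity, through Lemma~\ref{order}(b). When a player owns the arriving link, her links must look as they would if her weight were larger.

\begin{lemma}\label{transfer}
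Let $x<y$ be in $A$, and let $l=ij$ lie inside $V_x$. Almost surely on the event $o(l)=i$:
\begin{enumerate}[(a)]
\item $p^y_{K+i}(l)=t^y(l)\,p^y_K(l)$ for every finite $K\subset V_x-i$;
\item if $(y,x)$ is flat at level $t$ in $S_l$, then $p^x_i(l)=t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $i'\in V_y$, let $\sigma$ transpose $i$ and $i'$, and let $U=(V_x\cup V_y)-i'$. Put
\[
G=S_{ij}|_U+ij,\qquad G'=(\sigma S_{i'j})|_U+ij .
\]
Read (a) and (b) as properties of a network. They hold for $S_l$ exactly when they hold for $G$. They hold a.s.\ for $G'$, by Lemma~\ref{flat}(a) applied at the link $i'j$ to the player $k=i'$ and the pairs $(y,y)$ and $(y,x)$. So it suffices to prove that
\begin{equation}\label{dom}
\Pb\big(o(l)=i,\ G\in\mathcal F\big)\le\Pb(G'\in\mathcal F)\qquad\text{for every Borel set }\mathcal F.
\end{equation}
Lemma~\ref{order}(b) gives this inequality for the components $C=C_{ij}(G)$ and $C'=C_{ij}(G')$.

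Lemma~\ref{oneclass} yields the following alternative for every link $l'$. If $t^b(l')>0$, any two players of $V_b$ have infinitely many common neighbours in $S_{l'}|_{V_b}$. If $t^b(l')=0$, then $S_{l'}|_{V_b}$ is empty, since $t^b(e)>0$ for every link $e$ inside $V_b$. It follows that $N(C)\supseteq V_x$. It also follows that, in each of $G$ and $G'$, the links inside $V_y-i'$ are either absent or connect all of $V_y-i'$. Let $\mathcal F_0$ be the set of networks that involve every player of $V_x$ and some player of $V_y$. Then $C\in\mathcal F_0$ implies $C=G$, and $C'\in\mathcal F_0$ implies $C'=G'$.

The link $i'j$ belongs to an infinite exchangeable sequence of disjoint links between $V_x-i$ and $V_y$, and a.s.\ it does not precede all the others. So $G'$ has a link between the two classes, and the event $N(C')=V_x$ is null. By Lemma~\ref{order}(b), the event $\{o(l)=i,\ N(C)=V_x\}$ is null as well. Hence $C\in\mathcal F_0$ a.s.\ on $o(l)=i$, and
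\[
\Pb\big(o(l)=i,\ G\in\mathcal F\big)=\Pb\big(o(l)=i,\ C\in\mathcal F\cap\mathcal F_0\big)
\le\Pb(C'\in\mathcal F\cap\mathcal F_0)\le\Pb(G'\in\mathcal F).
\]
This is \eqref{dom}.
\end{proof}

\begin{lemma}\label{clock}
Almost surely, for every link $l$, the number $T_l=t^b(l)$ does not depend on $b$, and $p^b_K(l)=T_l^{|K|}$ for every $b\in A$ and every finite $K\subset V$.
\end{lemma}
\begin{proof}
Fix $x<y$ in $A$. Call $k\in V_x$ \textit{bad at $l$} if $p^y_{K+k}(l)\ne t^y(l)p^y_K(l)$ for some finite $K\subset V_x-k$. By Lemma~\ref{transfer}(a), no link inside $V_x$ has both of its ends bad at that link.

\textbf{Step 1: nobody stays bad throughout an interval.} Fix links $e,e'$ inside $V_x$. If $t^x(e)<t^x(e')$, let $B$ be the set of players in $V_x\setminus(e\cup e')$ who are bad at every $l$ with $e\preceq l\prec e'$. Otherwise let $B=\emptyset$. Membership of $B$ is exchangeable, so $B$ has a density $d$ and is a.s.\ empty where $d=0$. Suppose $d>0$. The pair $(x,x)$ is flat in both $S_e$ and $S_{e'}$, so \eqref{bessel} gives
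\[
\big\langle\, m\mapsto\one\{e\preceq km\prec e'\},\ \one_B\big\rangle\longrightarrow\big(t^x(e')-t^x(e)\big)\,d>0\qquad(k\to\infty).
\]
For a large $k\in B$ there is thus an $m\in B$ with $e\preceq km\prec e'$. Both ends of $km$ are bad at $km$, a contradiction. So $B=\emptyset$ a.s.

\textbf{Step 2: for $e$ inside $V_x$, the pair $(x,y)$ is flat at level $t^y(e)$ in $S_e$.} Fix distinct $k,k'\in V_x\setminus e$, and let $K$ be $\emptyset$ or $\{k'\}$. Choose probes $e_1=e,e_2,\dots$ in $V_x$ that avoid $k$ and $k'$. Let $f,f'$ be the nondecreasing functions $p^y_{K+k}$ and $t^yp^y_K$, in either order. The jumps
\[
J_n=\inf\{f'(e_m):e_m\succ e_n\}-f'(e_n)
\]
are nonnegative and identically distributed, and their sum is at most one. So they vanish a.s. If $f(e)>f'(e)$, there is therefore a probe $e'\succ e$ with $f(e)>f'(e')$. Then $k$ is bad at every $l$ with $e\preceq l\prec e'$. Since $t^x(e)<t^x(e')$ by Lemma~\ref{oneclass}, this contradicts Step 1. Hence $p^y_k(e)=t^y(e)$ and $p^y_{kk'}(e)=t^y(e)p^y_{k'}(e)=t^y(e)^2$.

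\textbf{Step 3: the clocks agree.} For $e$ inside $V_x$, Step 2 and Lemma~\ref{flat}(b) show that $(y,x)$ is flat at level $t^y(e)$ in $S_e$. By Lemmas~\ref{transfer}(b) and~\ref{oneclass},
\[
t^y(e)=p^x_{o(e)}(e)=t^x(e).
\]
Apply \eqref{squeeze} to the functions $t^y$, $p^y_k$ and $p^y_{kk'}$, with probes in $V_x$ that avoid $k,k'\in V_x$. For every link $l$ we get $t^y(l)=t^x(l)$, and $(x,y)$ is flat at this level in $S_l$. So is $(y,x)$, by Lemma~\ref{flat}(b).

Thus all pairs $(a,b)$ are flat at a common level $T_l$ in $S_l$. Lemma~\ref{flat}(a) and induction on $|K|$ complete the proof.
\end{proof}

\begin{theorem}\label{main}
On an infinite population, a rule satisfies Axioms 1--7 if and only if it is given by \eqref{form} for a sharing function $s$. Each $s(\cdot\,;x,y)$ is unique up to a null set.
\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{suff}. For necessity, let $l=ij$, and let $h$ be a nonempty finite network on $V$ with $l\notin h$. Choose $k\in N(h)\setminus l$. Let $K$ be her set of neighbours in $h$, and let $h'$ be $h$ without her links. For $r\ge0$, the expectation
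\[
\E\big[\one\{o(l)=i\}\,T_l^{\,r}\,\one\{h\subseteq S_l\}\big]
\]
does not change if $k$ is replaced by a player of her class outside $N(h)\cup l$. Average over these players. By Lemma~\ref{clock} and bounded convergence, the expectation equals $\E[\one\{o(l)=i\}\,T_l^{\,r+|K|}\,\one\{h'\subseteq S_l\}]$. Repeating this step gives
\begin{equation}\label{count}
\Pb\big(o(l)=i,\ h\subseteq S_l\big)=\E\big[\one\{o(l)=i\}\,T_l^{|h|}\big].
\end{equation}
Let $h+l$ consist of $m$ disjoint links, each with ends of weights $w_i$ and $w_j$. Each of them comes last with probability $1/m$. Summing \eqref{count} over the two owners gives $\E\,T_l^{m-1}=1/m$, so $T_l$ is uniform on $[0,1]$. Define
\[
s(t;w_i,w_j)=\Pb\big(o(ij)=i\mid T_{ij}=t\big).
\]
By invariance this depends on $i$ and $j$ only through their weights, and $s(t;x,y)+s(t;y,x)=1$ a.e. Lemma~\ref{order}(a) and \eqref{count} give
\[
q_i(h,w)=\sum_{j:\,ij\in h}\int_0^1s(t;w_i,w_j)\,t^{|h|-1}\,dt
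\]
for connected $h$. With \eqref{lin} and Anonymity, this proves \eqref{form} for all problems with weights in $A$.

Consider the unanimity game on a star with $m$ links, whose centre has weight $y$ and whose leaves have weight $x$. Each leaf gets $\int_0^1s(t;x,y)t^{m-1}dt$. These moments determine $s(\cdot\,;x,y)$ a.e. So it is unique and does not depend on $A$, and \eqref{form} holds for all problems.

Finally, let $g$ be a star with centre $j$ and a leaf $i$. For $S\subseteq g-ij$ put
\begin{equation}\label{test}
v(h)=|h-ij|+\one\{h=S+ij\}.
\end{equation}
This game is monotonic, and $\psi_{ij}(t)=t^{|S|}(1-t)^{|g|-1-|S|}$. Let $x\le x'$. By Weight Monotonicity, $s(\cdot\,;x',y)-s(\cdot\,;x,y)$ has a nonnegative integral against every such polynomial. By Bernstein approximation the same is true for every nonnegative continuous function. So the difference is nonnegative a.e.
\end{proof}

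\begin{remark}
By \eqref{form}, a rise in $w_i$ affects only $i$ and her neighbours, and in a monotonic game it benefits no other player. Neither property was assumed. The stars in the proof also give a new characterization of the weighted position value. It is the only rule satisfying Axioms 1--7 that gives the centre $y/(x+y)$ in all those unanimity games.
\end{remark}

\subsection{The reach of the weights}
Let $Z(g,v)$ be the set of payoff vectors of the form $z_i=\sum_{j:\,ij\in g}\alpha_{ij}\Phi_{ij}$, where $\alpha_{ij}=1-\alpha_{ji}\in[0,1]$.

\begin{theorem}\label{bound}
Let $Y$ satisfy Axioms 1--7 on an infinite population, and let $v$ be a monotonic game on $g$. Then $Y(g,v,w)\in Z(g,v)$ for all $w$, and $Z(g,v)$ is the closure of the set of weighted position values of $(g,v)$. In particular
\begin{equation}\label{two}
Y_i(g,v,w)\le2\pi_i(g,v)=\sup_{w'}\pi^{w'}_i(g,v).
\end{equation}
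\end{theorem}
\begin{proof}
Since $\psi_l\ge0$, Theorem~\ref{main} gives $Y(g,v,w)\in Z(g,v)$, and hence the inequality in \eqref{two}. The equality follows on letting $w'_i\to\infty$. The set $Z(g,v)$ is closed and contains all weighted position values. For density we use Zermelo's likelihood function for tournaments \cite{Z}. Given $z\in Z(g,v)$ with shares $\alpha_{ij}$, put
\[
Q(\theta)=\sum_{ij\in g}\Phi_{ij}\Big(\log(e^{\theta_i}+e^{\theta_j})-\alpha_{ij}\theta_i-\alpha_{ji}\theta_j\Big)\ge0 .
\]
Then $\nabla Q(\theta)=\pi^{w'}(g,v)-z$, where $w'_i=e^{\theta_i}$. A minimizer of $Q(\theta)+\varepsilon\|\theta\|^2$ satisfies $\varepsilon\|\theta\|^2\le Q(0)$. There $\|\nabla Q(\theta)\|=2\varepsilon\|\theta\|\le2\sqrt{\varepsilon Q(0)}$. Let $\varepsilon\to0$.
\end{proof}

The second characterization in \cite{KBKB} uses Component Balance, which says that the payoffs in each component add up to its worth. It also uses the case $\gamma(x,y)=x/(x+y)$ of the condition
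\begin{equation}\label{gblc}
\sum_{k:\,jk\in g}\gamma(w_j,w_k)\big[Y_i(g)-Y_i(g-jk)\big]=\sum_{k:\,ik\in g}\gamma(w_i,w_k)\big[Y_j(g)-Y_j(g-ik)\big]
\end{equation}
for all $i,j\in N(g)$, where we have suppressed $v$ and $w$.

\begin{theorem}\label{blc}
Let the population be infinite. For each $\gamma:(0,\infty)^2\to(0,\infty)$, exactly one rule $Y^\gamma$ satisfies Component Balance and \eqref{gblc}. It satisfies Weight Monotonicity if and only if $\gamma(x,y)+\gamma(y,x)$ is constant and $\gamma(x,y)$ is nondecreasing in $x$.
\end{theorem}
\begin{proof}
The first claim follows by the argument of \cite{S05}; compare \cite{KK}. Put $\gamma_i(h)=\sum_{k:\,ik\in h}\gamma(w_i,w_k)$ and $\Gamma(h)=\sum_i\gamma_i(h)$, and let $Y^\gamma_i=\sum_h\lambda_h(v)\gamma_i(h)/\Gamma(h)$. This rule is component balanced, and both sides of \eqref{gblc} equal $\sum_h\lambda_h(v)\gamma_i(h)\gamma_j(h)/\Gamma(h)$. If two solutions agree on the proper subnetworks of $g$, then by \eqref{gblc} their difference on $g$ is proportional to $(\gamma_i(g))_i$. It sums to zero, so it vanishes.

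Let $c(x,y)=\gamma(x,y)+\gamma(y,x)$. The rule $Y^\gamma$ gives $i$ the fraction $\gamma(w_i,w_j)/c(w_i,w_j)$ of the weighted Shapley value of the link $ij$, computed with link weights $c(w_i,w_j)$. Weighted Shapley values are nonnegative in monotonic games \cite{KS}, so $Y^\gamma$ satisfies Positivity. The rest of Axioms 1--6 is clear from its formula.

Suppose that $Y^\gamma$ satisfies Weight Monotonicity. Take the unanimity game on a path of three players with weights $x,y,z$, in this order. The first player gets $\gamma(x,y)/(c(x,y)+c(y,z))$. By Theorem~\ref{main} this does not depend on $z$. As $c$ is symmetric, it is constant. A single link then shows that $\gamma$ is nondecreasing in $x$. Conversely, under the two conditions $Y^\gamma$ is the rule \eqref{form} for the sharing function $\gamma/c$.
\end{proof}

\section{The role of the assumptions}
\subsection{Finite populations}\label{secfinite}
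The axioms also make sense when all networks are drawn from a fixed set of $n$ players, and \eqref{lin} still holds.

\begin{theorem}\label{finite}
\leavevmode
\begin{enumerate}[(a)]
\item For every $k$ and $\varepsilon>0$ there is an $n_0$ with the following property. If $Y$ satisfies Axioms 1--7 on a population of $n\ge n_0$ players, then $Y_i(g,v,w)\le2\pi_i(g,v)+\varepsilon v(g)$ whenever $v$ is monotonic and $|N(g)|\le k$.
\item For every $n\ge3$, some rule satisfying Axioms 1--7 on $n$ players has $Y_i\ge2\pi_i+\frac1{13n}$ in a monotonic three-player problem with $v(g)=1$. If $n$ is odd, the same rule has
\[
\frac{Y_i}{\pi_i}\ge\Big(1+\frac1{12n}\Big)^{(n-1)^2/4}=e^{(1+o(1))n/48}
\]
in a monotonic $n$-player problem with $\pi_i>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Otherwise there are rules $Y^n$ on $\{1,\dots,n\}$, for infinitely many $n$, each with a problem that violates the inequality. By Anonymity and passage to a subsequence, we may assume that $g$, $i$ and the ranking of the weights are the same in all these problems. Composing a rule with an increasing bijection of the weight scale preserves the axioms, so we may assume that $w$ is the same too. Scale the games so that $v_n(g)=1$, and assume that they converge to $v$.

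Take the limits of the numbers $q^n_j(h,w')\in[0,1]$ along a free ultrafilter on the subsequence, and define a rule $Y$ on the population $\mathbb N$ by \eqref{lin}. Each instance of an axiom is a linear equation or weak inequality in finitely many of these numbers. So $Y$ satisfies Axioms 1--7. But $v$ is monotonic and $Y_i(g,v,w)\ge2\pi_i(g,v)+\varepsilon$, which contradicts \eqref{two}.

(b) Put $\theta_i=w_i/(1+w_i)$ and $\beta_{ij}=|\theta_i-\theta_j|/(2n)$. Let the links arrive at independent times in $[0,1]$, the link $l$ with distribution function $t+\beta_lt(1-t)$. When $ij$ arrives, give $i$ the fraction $(1+\theta_i-\theta_j)/2$ of its marginal contribution. Let $Y$ be the vector of expected payoffs. Axioms 1--6 are immediate. We have
\[
Y_i=\sum_{j:\,ij\in g}\ \sum_{S\subseteq g-ij}\partial_{ij}v(S)\int_0^1t^{|S|}(1-t)^{|g|-1-|S|}R_{ij,S}(t)\,dt,
\]
where
\[
R_{ij,S}(t)=\frac{1+\theta_i-\theta_j}2\,\big(1+\beta_{ij}(1-2t)\big)\prod_{l\in S}\big(1+\beta_l(1-t)\big)\prod_{l\in g\setminus(S+ij)}(1-\beta_lt).
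\]
The logarithm of the first factor has derivative at least $1/2$ in $\theta_i$. At most $n-1$ other factors depend on $\theta_i$, and the logarithm of each is Lipschitz in $\theta_i$ with constant $1/(2n-1)$. Since $(n-1)/(2n-1)<1/2$, the function $R_{ij,S}(t)$ increases with $\theta_i$. This proves Weight Monotonicity.

Let $g=\{ij,jk\}$, let $v=1$ on all nonempty subnetworks, and let $w_i>w_j=w_k$. Then $2\pi_i=1/2$. With $\delta=\theta_i-\theta_j$ we get $Y_i=\frac{1+\delta}2\big(\frac12+\frac{\delta}{12n}\big)$. The first claim follows by taking $\delta$ close to $1$.

Now let $n=2r+1$. Take $r$ players of weight $1/3$ and $r$ players of weight $3$. Let $g$ be the complete network on them, together with one link $ij$ to the last player $i$, and let $w_i=w_j$. Let $S$ consist of the $r^2$ links between the two groups, and define $v$ by \eqref{test}. This game is monotonic. It is component additive because $S+ij$ connects all the players. We have $\beta_l=1/(4n)$ on $S$ and $\beta_l=0$ on the rest of $g$. So
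\[
\frac{Y_i}{\pi_i}=\E\Big[\Big(1+\frac{1-T}{4n}\Big)^{r^2}\Big],
\]
where $T$ has density proportional to $t^{r^2}(1-t)^{r^2-r}$. Since $\E[1-T]=(r^2-r+1)/(2r^2-r+2)\ge1/3$, Jensen's inequality gives the second claim.
\end{proof}

\subsection{Independence of the axioms}
Each rule below is defined on an infinite population and satisfies the six axioms other than the one named. Each violates \eqref{two} in a monotonic game.
\begin{enumerate}
\item \textit{Efficiency.} Let $Y_i=\sum_{j:\,ij\in g}\frac{w_i}{2w_j}\Phi_{ij}$. The bound fails on a single link when $w_i$ is large.
\item \textit{Additivity.} Let $Y_i=v(g)\,w_i\pi_i/\sum_kw_k\pi_k$ if $v$ is monotonic and $v(g)>0$, and let $Y=\pi$ otherwise. The bound fails in the unanimity game of Example 1 when $x$ is large.
\item \textit{Superfluous Link Property.} Start from $\pi$, and let each $j\in N(g)$ pay $\pi_j/|N(g)|$ to every player of $N(g)$ with a strictly larger weight. In the unanimity game on a star with three links, a leaf with the strictly largest weight gets $3/8>1/3$.
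\item \textit{Positivity.} Let $Y_i=\sum_{j:\,ij\in g}\big(\frac12+\log\frac{w_i}{w_j}\big)\Phi_{ij}$. The bound fails on a single link when $w_i$ is large.
\item \textit{Anonymity.} Put $D=\sum_{h\supseteq\{12,23\}}\lambda_h(v)/(|h|(|h|+1))$. Start from $\pi$, and let player $2$ pay $(\Phi_{12}+D)/2$ to player $1$ if $12\in g$ and $w_1>w_2$. We have $D=0$ unless both $12$ and $23$ are in $g$. If they are, write $\psi_{12}(t)=tP_1(t)+(1-t)P_0(t)$ by conditioning on the presence of $23$. Then $D=\int_0^1t(1-t)(P_1-P_0)\,dt$. For monotonic $v$ we have $P_0,P_1\ge0$, so $|D|\le\Phi_{12}$, and by symmetry $|D|\le\Phi_{23}$. This gives Weight Monotonicity and Positivity. In the unanimity game on $\{12,23\}$ with $w_1>w_2$, player $1$ gets $7/12>1/2$.
\item \textit{Equal Weights.} Take the Myerson value, which ignores the weights. In the unanimity game on a complete network of four players with one pendant link added, the leaf gets $1/5>1/7$.
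\item \textit{Weight Monotonicity.} Take $Y^\gamma$ with $\gamma(x,y)=x$. This is the rule of Example 1.
\end{enumerate}

\section{Conclusions}
In the weighted position value, the weights act only inside each link. On an infinite population, and given Axioms 1--6, this feature is forced by the requirement that a larger weight should never hurt. In monotonic games the weighted position values therefore exhaust, up to closure, the payoffs that any such rule can produce. To give a player more than twice her position value, one must give up an axiom or bound the population. For networks of a fixed size $k\ge3$ in a population of $n$ players, the largest possible excess over this bound, per unit of worth, tends to zero and is at least $1/(13n)$. We have not determined its exact order.

\end{document}
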